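# Faster Computation of Blackwell Optimal Policies in Deterministic MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policy for a Markov Decision Problem (MDP) is Blackwell Optimal (BO) if it is optimal for every discount factor close enough to 1. For deterministic MDPs with $n$ states and $m$ state-action pairs, Mukherjee and Kalyanakrishnan compute such a policy in $O(mn^3)$ operations. This is a factor $n^2$ above the classical $O(mn)$ bounds for the average and discounted criteria.

We close this gap up to logarithmic factors, with a deterministic strongly polynomial algorithm that uses $O(mn+n^2\log^2 n\log\log n)$ operations on arbitrary real rewards. We also prove that Veinott's hierarchy of optimality criteria has only $O(\sqrt n)$ distinct levels in a deterministic MDP, and that this is tight. As a result, Blackwell optimality reduces to $O(\sqrt n)$ maximum mean cycle computations. For polynomially bounded integer rewards, this gives a randomised algorithm using $\tilde O(mn^{2/3})$ bit operations.

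## 1 Introduction

An MDP models an agent who repeatedly chooses an action, collects a reward and moves to a new state. In a deterministic MDP (DMDP), the action determines the next state. We write $n$ for the number of states and $m$ for the number of state-action pairs, so $m=nk$ when each state has $k$ actions.

The **discounted** criterion weights successive rewards by powers of a factor $\gamma<1$. The **average reward** criterion looks only at their long-run mean. Blackwell [4] showed that some policy is discount-optimal for all $\gamma$ sufficiently close to 1. Such a BO policy is also average-optimal.

On DMDPs, both classical criteria can be optimised in $O(mn)$ operations [12, 14]. Mukherjee and Kalyanakrishnan [15] treat $\gamma$ as a symbol and obtain a BO policy in $O(n^4k)=O(mn^3)$ operations. We show that almost all of this overhead can be removed.

### 1.1 Contributions

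- **Real rewards.** A deterministic strongly polynomial algorithm finds a BO policy of a DMDP in $O(mn+n^2\log^2 n\log\log n)$ operations (Theorem 9). This improves $O(n^4k)$ to $\tilde O(n^2k)$.

- **Number of levels.** The losses of suboptimal actions have at most $7\sqrt n+3$ different orders of vanishing at $\gamma=1$. This is tight up to the constant (Theorem 5).

- **Reduction to average reward.** With high probability, $O(\sqrt n)$ mean-cycle queries and $\tilde O(m\sqrt n)$ further operations yield a BO policy (Theorem 12).

- **Integer rewards.** If rewards are integers of magnitude at most $W$, and $b=\lceil\log_2(8mW)\rceil$, a BO policy can be found with high probability in $\tilde O\big(m((nb)^{2/3}+b\sqrt n)\big)$ bit operations (Theorem 14).

Section 2 gives the background and Section 3 reviews earlier work. Section 4 develops the tools that Section 5 turns into algorithms. Section 6 concludes.

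## 2 Blackwell Optimality

We view a DMDP as a directed multigraph $(S,E)$ with $n\ge2$ states and $m$ edges, in which every state has an outgoing edge. An edge $e:s\to t$ has reward $r_e$. A policy selects one outgoing edge at each state.

Put $\beta=1/\gamma=1+\rho$. The *value* of a finite or infinite walk $e_1e_2\cdots$ is $\sum_l\beta^{-l}r_{e_l}$. This is $\gamma$ times the usual value, which affects no comparison. A policy $\pi$ with transition matrix $P^\pi$ and reward vector $r^\pi$ has value vector
$$V^\pi=(\beta I-P^\pi)^{-1}r^\pi=\sum_{j\ge-1}v^\pi_j\rho^j .$$
By Cramer's rule, each entry is a polynomial of degree less than $n$ divided by $\det(\beta I-P^\pi)$, which has degree $n$.

**Notation.** For a rational function $f$, the *order* $\operatorname{ord}f$ is the lowest exponent in its Laurent series in $\rho$, and $\operatorname{ord}0=\infty$. We write $f\succ0$ if the lowest coefficient is positive, that is, if $f>0$ for all small $\rho>0$. Maxima of rational functions refer to this ordering. The bracket $[\cdot]$ is 1 if its condition holds and 0 otherwise.

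An *operation* is an arithmetic operation or a comparison. Polynomials of degree $d$ can be multiplied in $M(d)=O(d\log d\log\log d)$ operations [6]. The substitution $x\mapsto x+1$ costs $O(M(d))$ in characteristic zero or greater than $d$ [1]. The symbol $\tilde O$ hides factors polylogarithmic in $m$ and, in bit bounds, in the length of the numbers. "With high probability" means with probability at least $1-n^{-c}$, for any fixed $c$.

### 2.1 BO Policies and Levels

Fix a BO policy $\pi^\star$. The *slack* of $e:s\to t$ relative to a policy $\pi$ is
$$\Delta^\pi_e=\beta V^\pi(s)-r_e-V^\pi(t).$$
We drop the superscript from $V^\pi$, $v_j^\pi$ and $\Delta_e^\pi$ when $\pi=\pi^\star$. Bellman optimality gives $\Delta_e\succeq0$. Call $e$ *tight* if $\Delta_e=0$.

By telescoping, a walk $e_1\cdots e_i$ from $s$ to $t$ has value
$$V^\pi(s)-\beta^{-i}V^\pi(t)-\sum_{l=1}^i\beta^{-l}\Delta^\pi_{e_l}.\tag{1}$$
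Following a policy $\sigma$ forever gives
$$V^\pi(s)-V^\sigma(s)=\sum_e c_e\Delta^\pi_e .\tag{2}$$
The sum is over the edges that $\sigma$ visits from $s$. Each $c_e\succ0$ has order $-1$ if $e$ is on the cycle, and order 0 otherwise. In particular, a policy is BO exactly when all its edges are tight.

With $v^\pi_{-2}=0$, the coefficient of $\rho^j$ in $\Delta^\pi_e$ is
$$v^\pi_j(s)+v^\pi_{j-1}(s)-v^\pi_j(t)-[j=0]\,r_e.\tag{3}$$

**Lemma 1.** *The vector $v^\pi_j$ can be computed from $v^\pi_{j-1}$ in $O(n)$ operations. If the rewards are integers of magnitude at most $W$, then $|v^\pi_j(s)|\le2Wn^{j+1}$ and $q^{j+2}v^\pi_j(s)\in\mathbb Z$, where $q$ is the length of the cycle that $\pi$ reaches from $s$.*

*Proof.* Expression (3) vanishes on the edges of $\pi$, which gives the differences of $v_j^\pi$ along them. Summing it for index $j+1$ round a cycle $C$ of $\pi$ gives
$$\sum_{s\in C}v^\pi_j(s)=[j=-1]\sum_{e\in C}r_e.$$
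These equations determine $v_j^\pi$, with one division by $q$ per cycle. For $j\ge0$ its mean on the cycle is zero, and $s$ reaches each state of the cycle in fewer than $n$ steps. Both bounds follow by induction. ∎

**Definition 1.** The set of *levels* is $\Lambda=\{\operatorname{ord}\Delta_e: e\text{ is not tight}\}$. For $j\ge-1$, let $E_j=\{e:\operatorname{ord}\Delta_e>j\}$.

Cramer's rule gives $\Lambda\subseteq\{-1,\dots,n\}$. A policy $\sigma$ is $j$-discount-optimal in Veinott's sense [19] when all entries of $V-V^\sigma$ have order greater than $j$. With $\pi=\pi^\star$ the terms of (2) are nonnegative, so each finite order of such an entry is a level or a level minus one. Veinott's hierarchy therefore contains at most $2|\Lambda|+1$ different sets of policies.

### 2.2 Challenges in Computing BO Policies

A level can be as large as $n-2$ (Appendix A), so one comparison may depend on $\Omega(n)$ coefficients. Nor can we fix a discount factor from $n$ and $m$ alone. Already the choice between reward $1-\varepsilon$ now and reward 1 a step later changes at $\gamma=1-\varepsilon$.

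### 2.3 Key Idea

After rescaling, $B$ steps of value iteration only add polynomials of degree less than $B$ to the starting values. The higher coefficients are copied unchanged, so they can be replaced by their ranks. Applying this recursively gives our first algorithm.

The second algorithm rests on a counting argument: each level of size about $j$ uses up $\Omega(j)$ states. Most orders therefore decide nothing, and we skip them.

## 3 Literature Review

Hordijk, Dekker and Kallenberg [11] ran the simplex method over the ordered field of rational functions. The closest work to ours is [15], which uses this field in dynamic programming. Its DMDP algorithm simulates that of Madani, Thorup and Zwick [14], itself an extension of Karp's [12]. Our first algorithm keeps their two stages. Lemma 8 is a form of their argument, with the cycle read off an optimal walk as in [7]. Replacing long strings by ranks is familiar from pattern matching [13].

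Veinott [19] and O'Sullivan and Veinott [18] compute BO policies one order at a time, and Denardo [8] treats the step from gain to bias. Lemma 10 is a graph version of this step. With Karp's algorithm, this approach needs $O(n)$ mean-cycle queries and $O(mn^2)$ operations. Theorem 12 improves the first count and Theorem 9 the second.

For integer rewards one can instead solve a discounted problem beyond the Blackwell threshold [10]. Mukherjee and Kalyanakrishnan [16] and Gaubert, Grand-Clément and Katz [9] bound this threshold through root multiplicities, and Allamigeon et al. [2] sharpen the bounds. These works show that the *largest* level is $O(\sqrt{n(1+\log W)})$. We follow them in using the multiplicity theorem of [5]. Our bound on the *number* of levels needs no assumption on the rewards.

For polynomially bounded integer rewards, these thresholds combined with [14] give $O(mn)$ operations on numbers of $\tilde O(n^{3/2})$ bits. Visiting every order with a near-linear shortest path algorithm [3] would give $\tilde O(mn)$ bit operations. Theorem 14 is polynomially faster than both.

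## 4 Method of Ranks and Levels

### 4.1 Ordering of tails

Let $x$ be a vector of rational functions of order at least $-1$, indexed by $S$. Value iteration from $x^0=x$ sets
$$x^{i}(s)=\beta^{-1}\max_{e:s\to t}\big(r_e+x^{i-1}(t)\big).$$
Let $\sigma_i(s)$ be the first maximising edge in a fixed numbering of $E$.

The entry $x^i(s)$ is the maximum, over $i$-edge walks from $s$, of the value of the walk plus $\beta^{-i}x(t)$, where $t$ is its last state. The *greedy walk*, which follows $\sigma_i,\sigma_{i-1},\dots,\sigma_1$, attains it. Hence
$$\beta^ix^i(s)=f_s+x(t_s),\tag{4}$$
where $t_s$ is the end of the greedy walk and $f_s$ is a polynomial of degree less than $i$ that depends only on that walk.

The *$B$-tail* of $x(s)$ is the part of its series with exponents at least $B$. Define $\operatorname{comp}_B(x)$ by replacing each $B$-tail with $\kappa_s\rho^B$, where $\kappa_s$ is its rank among the distinct $B$-tails in increasing order.

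**Lemma 2.** *Value iteration produces the same $\sigma_1,\dots,\sigma_B$ from $x$ as from $\operatorname{comp}_B(x)$.*

*Proof.* Suppose the two runs agree on $\sigma_1,\dots,\sigma_i$, where $i<B$. By (4), a comparison in step $i+1$ asks for the sign of $g+x(u)-x(u')$, where $g$ is a polynomial of degree at most $i$. The data $g,u,u'$ are the same in both runs, and so are all terms with exponent below $B$. If those terms vanish, the sign is that of the difference of two tails, which the ranks preserve. ∎

Finitely many coefficients suffice to rank the tails.

**Lemma 3.** *Suppose $x(s)=g_s/\chi$ for all $s$. Here $\chi\ne0$ is a polynomial in $\rho$ of degree at most $D$, and each $g_s$ is a Laurent polynomial with exponents at most $B+D$. Then two $B$-tails that agree in exponents $B,\dots,B+D$ are equal.*

*Proof.* Write $x(s)-x(s')=g+O(\rho^{B+D+1})$, where $g$ has exponents below $B$. Then $g_s-g_{s'}-\chi g$ has order greater than $B+D$ but no exponent above $B+D$. It is therefore zero. ∎

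### 4.2 Number of levels

Call a polynomial in $\beta$ *small* if each coefficient is a signed sum of at most $8m$ rewards, with repetition allowed.

**Lemma 4.** *Let $L,J\ge1$ be integers such that every nonzero small polynomial of degree less than $2L$ has order less than $J$. Then at most $6n/L$ levels are at least $J$.*

*Proof.* Let $j_1>\dots>j_q\ge J$ be levels that are congruent modulo 3, attained by edges $e_1,\dots,e_q$. It suffices to show that $q\le2n/L$.

Define undirected graphs $\Gamma_0\subseteq\dots\subseteq\Gamma_q$ on $S\times\{0,\dots,L\}$. For each edge $e:s\to t$ in $\pi^\star\cup\{e_1,\dots,e_i\}$ and each $0\le l<L$, the graph $\Gamma_i$ has a link between $(s,l+1)$ and $(t,l)$. In $\Gamma_0$ every vertex is connected to layer 0, so there are at most $n$ components. We show that each $e_i$ lowers the number of components by at least $L/2$.

Label each vertex $(u,l)$ with $\beta^lV(u)$. Across a link, the labels differ by $\beta^l(r_e+\Delta_e)$. Fix $i$, and write $j=j_i$ and $e=e_i:s\to t$. All slacks used in $\Gamma_{i-1}$ have order at least $j+3$. Summing along a simple path gives the following fact.

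> (∗) The labels of two vertices connected in $\Gamma_{i-1}$ differ by $f+O(\rho^{j+3})$. Here $f$ is a polynomial in $\beta$ of degree less than $L$, whose coefficients are signed sums of at most $m$ rewards.

*Every new link joins two different components of $\Gamma_{i-1}$.* Otherwise (∗) gives $\beta^l(r_e+\Delta_e)=f+O(\rho^{j+3})$. The small polynomial $f-\beta^lr_e$ then has order exactly $j\ge J$, contrary to the hypothesis.

*Either the $L$ vertices $(s,l+1)$ lie in distinct components, or the $L$ vertices $(t,l)$ do.* Otherwise (∗) gives
$$\alpha V(s)=f+O(\rho^{j+3}),\qquad \alpha'V(t)=f'+O(\rho^{j+3}),$$
where each of $\alpha,\alpha'$ is a difference of two distinct powers of $\beta$. Both have order exactly 1, with $\deg\alpha\le L$ and $\deg\alpha'<L$. Thus
$$\alpha\alpha'\Delta_e=\beta\alpha'f-\alpha\alpha'r_e-\alpha f'+O(\rho^{j+3}).$$
The left side has order exactly $j+2$, and hence so does the polynomial on the right. That polynomial is small and has degree less than $2L$, again a contradiction.

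So the new links touch at least $L$ components and merge each of them with another. The number of components falls by at least $L/2$, and $qL/2\le n$. ∎

**Theorem 5.** *(a) Every DMDP has $|\Lambda|\le7\sqrt n+3$. There are DMDPs with $|\Lambda|\ge\sqrt{2n}-O(1)$.*

*(b) Suppose the rewards are integers of magnitude at most $W\ge1$, and let $b=\lceil\log_2(8mW)\rceil$. Then the positive levels sum to $O((nb)^{2/3})$.*

*Proof.* (a) A nonzero polynomial of degree less than $2L$ has order less than $2L$. Lemma 4 with $J=2L$ gives $|\Lambda|\le2L+1+6n/L$. Take $L=\lceil\sqrt{3n}\rceil$. The lower bound is in Appendix A.

(b) Borwein, Erdélyi and Kós [5] prove that a polynomial $\sum_{i\le d}a_ix^i$ with $|a_i|\le1$ and $a_0\neq0$ has at most $c\sqrt{d(1-\ln|a_0|)}$ zeros at 1, for an absolute constant $c$. Take a nonzero small polynomial of degree less than $2L$. Dividing it by $2^b$ and by a power of $\beta$, we see that its order is less than $c'\sqrt{Lb}$, for an absolute constant $c'$.

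Given $J\ge1$, put $L=\lfloor J^2/(c'^2b)\rfloor$. If $L\ge1$, Lemma 4 shows that $O(nb/J^2)$ levels are at least $J$. If $L=0$, the same bound follows from $|\Lambda|\le n+2$. Summing over the ranges $[2^iJ,2^{i+1}J)$ bounds the total of the positive levels by $J^2+O(nb/J)$. Take $J=\lceil(nb)^{1/3}\rceil$. ∎

### 4.3 Complexity of evaluating a policy

Writing out $V^\pi$ can take $n^2$ numbers. Two summaries of it are much cheaper. The proof uses the standard combination of centroid decomposition and convolution.

**Lemma 6.** *For a policy $\pi$, each of the following takes $\tilde O(n)$ operations.*

*(a) Given numbers $a_s$, write $\sum_sa_sV^\pi(s)$ as $f(\gamma)/\prod_C(1-\gamma^{|C|})$, where $C$ ranges over the cycles of $\pi$ and $\deg f=O(n)$.*

*(b) Given $0\le j\le n$, compute $v^\pi_j$.*

*Proof.* Write $\pi s$ for the successor of $s$ and $r(s)$ for the reward of its edge. Let $s^\circ$ be the cycle state with $\pi^ns^\circ=\pi^ns$. It is the predecessor of $(\pi s)^\circ$ on the cycle, so all $s^\circ$ can be found in linear time. Put $\bar r(s)=r(s)-r(s^\circ)$, which vanishes on cycles. Then
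$$V^\pi(s)=V^\pi(s^\circ)+\sum_{l\ge0}\gamma^{l+1}\bar r(\pi^ls).\tag{5}$$

*The sum in (5).* Deleting the cycle edges leaves a rooted forest. The sum runs over the ancestors of $s$, including $s$ itself. In a tree with $\nu$ nodes, choose a node $z$ whose removal leaves pieces of size at most $\nu/2$. Consider the node-ancestor pairs whose path contains $z$. Each consists of a node $s$ at distance $d(s)\ge0$ below $z$ and a node $\pi^iz$ with $i\ge0$.

In (a), these pairs contribute the single product
$$\Big(\sum_sa_s\gamma^{d(s)}\Big)\Big(\sum_i\gamma^{i+1}\bar r(\pi^iz)\Big).$$
In (b), let $c_l=(-1)^j\binom{l+j}{j}$ be the coefficient of $\rho^j$ in $\gamma^{l+1}$. The pairs contribute $\sum_ic_{d(s)+i}\,\bar r(\pi^iz)$ to state $s$, and one convolution gives this for all depths. Every other pair lies within one piece. Recursing on the pieces costs $O(M(n)\log n)$ in total.

*The cycle term.* On a cycle of length $q$,
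$$V^\pi(s)=\frac{\sum_{l<q}\gamma^{l+1}r(\pi^ls)}{1-\gamma^q}.$$
For (a), move each weight $a_s$ to $s^\circ$. One cyclic convolution per cycle gives the weighted numerator. Add the resulting fractions along a balanced binary tree.

For (b), compute $v_0^\pi$ by Lemma 1. For $i\ge1$, the equations in that lemma are solved on the cycle by
$$v^\pi_i(s)=\frac1q\sum_{l<q}l\,v^\pi_{i-1}(\pi^ls).$$
Indeed, since $v^\pi_{i-1}$ sums to zero, the right side sums to zero and grows by $v^\pi_{i-1}(s)$ from $s$ to $\pi s$. This map is a cyclic convolution, so repeated squaring applies its $j$th power in $O(M(q)\log n)$ operations. ∎

## 5 Efficient Planning with Blackwell Optimality

### 5.1 Value Iteration in Blocks

Let $B$ be a power of two, and let the entries of $x$ be Laurent polynomials with exponents in $[-1,B]$. The procedure Sweep returns $\sigma_1,\dots,\sigma_B$, together with the data $f_s,t_s$ of (4) for $i=B$.

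**Procedure Sweep$(B,x)$**

1. If $B=1$, compute $\sigma_1$ directly. Return it with the reward $f_s$ and the head $t_s$ of each $\sigma_1(s)$.
2. Put $H=B/2$ and $(\sigma_1,\dots,\sigma_H,f,t)\gets\text{Sweep}(H,\operatorname{comp}_H(x))$.
3. Expand each $y(s)=\beta^{-H}(f_s+x(t_s))$ up to exponent $B$.
4. Put $(\sigma_{H+1},\dots,\sigma_B,f',t')\gets\text{Sweep}(H,\operatorname{comp}_H(y))$.
5. Return all the $\sigma_i$, the polynomials $\beta^Hf'_s+f_{t'_s}$ and the states $t_{t'_s}$.

**Lemma 7.** *Sweep is correct. For $B\le2n$ it uses $O(mn+n^2\log^2n\log\log n)$ operations.*

*Proof.* By induction and Lemma 2, step 2 finds the greedy walks of $x$, so $y=x^H$. Lemma 3, applied to $H$-tails with $\chi=\beta^H$, shows that the expansion in step 3 determines $\operatorname{comp}_H(y)$. By Lemma 2 again, step 4 finds the remaining policies. Step 5 concatenates the walks.

A call with $B=1$ costs $O(m)$, since each entry has three coefficients. Any other call makes $O(n)$ multiplications of degree $O(B)$ and twice sorts $n$ strings of length $O(B)$. The cost therefore satisfies
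$$T(B)=2T(B/2)+O(nM(B)+nB\log n),$$
which gives the bound. ∎

Let $N$ be the least power of two with $N\ge n$. A *sink component* is a strongly connected component of the graph of tight edges that no tight edge leaves.

**Lemma 8.** *Run value iteration from $x=0$. Every sink component $K$ has a state $s$ such that all cycles on the greedy $N$-edge walk from $s$ are tight and lie in $K$.*

*Proof.* Define the *loss* of a walk $e_1\cdots e_i$ ending at $t$ to be
$$V(t)+\sum_l\beta^{i-l}\Delta_{e_l}.$$
By (1), the greedy walk has least loss among walks with the same start and length. Deleting a cycle from a walk cannot raise its loss. Since $\beta\succ1$, it lowers the loss unless the cycle and all edges before it are tight.

Hence the least loss over all walks starting in $K$ is attained by a simple path, possibly empty. Every state has a tight outgoing edge, so $K$ contains a tight edge. Thus every state of $K$ has a tight incoming edge from $K$. Prepending such edges extends the path to length $N$ without changing its loss.

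Let $s\in K$ be the start of the extended walk. The greedy $N$-edge walk from $s$ also attains the least loss. So each of its cycles is tight and is reached from $s$ by tight edges. ∎

**Algorithm 1: Block-Blackwell**

1. Run $\text{Sweep}(N,0)$. For each state, list one simple cycle on its greedy walk.
2. While two listed cycles share a state $z$, compare the values of looping round them forever from $z$. Discard the worse one, or either one in a tie.
3. Choose a policy $\pi$ that contains all remaining cycles.
4. Return the policy $\sigma_N$ found by $\text{Sweep}(N,\operatorname{comp}_N(V^\pi))$.

**Theorem 9.** *Block-Blackwell computes a BO policy of any DMDP with real rewards in $O(mn+n^2\log^2n\log\log n)$ operations. It is deterministic and strongly polynomial.*

*Proof.* After step 1, every sink component contains a listed tight cycle, by Lemma 8. Step 2 preserves this. Suppose a tight cycle in a sink component $K$ is discarded at $z$. Its value is $V(z)$, so its rival also has value $V(z)$. By (2) the rival is tight, and it therefore lies in $K$.

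The remaining cycles are disjoint, so $\pi$ exists. We have $V^\pi\preceq V$, with equality on the remaining tight cycles. Every state reaches one of these cycles by at most $n-1$ tight edges, and hence by a tight walk of exactly $N-1$ edges. By (1), value iteration from $V^\pi$ has $x^{N-1}=V$. So $\sigma_N$ uses only tight edges, and by Lemma 2 this is the policy returned.

Extracting the cycles costs $O(n^2)$. For step 2, insert them one at a time into a disjoint family. There are fewer than $n$ comparisons, and each intersection is found in $O(n)$ time. A cycle value is a ratio of polynomials in $\beta$ of degree at most $n$. Cross-multiplying and substituting $\beta=1+\rho$ compares two of them in $O(M(n))$ operations.

By Lemma 3 with $\chi=\det(\beta I-P^\pi)$, the vectors $v^\pi_{-1},\dots,v^\pi_{N+n}$ determine $\operatorname{comp}_N(V^\pi)$. Lemma 1 and a sort produce it in $O(n^2\log n)$ operations. Lemma 7 bounds the two sweeps.

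Finally, suppose the rewards are rational. After clearing denominators, Lemma 1 shows that the initial coefficients have polynomial length. A call of size $B$ combines its coefficients, ranks and rewards with integer multipliers of $O(B)$ bits. The sizes along any branch of the recursion sum to $O(n)$, so all numbers keep polynomial length. ∎

### 5.2 Skipping Between Levels

A *mean-cycle query* takes a subgraph of $(S,E)$ with edge weights $w$. For each strongly connected component that contains an edge, it returns the maximum cycle mean $\lambda$ and a potential $p$ satisfying
$$w_e+p(t)-p(s)\le\lambda\quad\text{for all edges }e:s\to t\text{ inside the component}.$$
We set $p=0$ on the other states.

The entry $v_{-1}(s)$ is the largest mean reward of a cycle reachable from $s$. By (3), $E_{-1}$ consists of the edges along which $v_{-1}$ is constant. One query gives both. The next lemma advances by one order.

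**Lemma 10.** *Given $E_j$ and $v_j$, two queries and $O(m\log n)$ operations give $E_{j+1}$ and $v_{j+1}$.*

*Proof.* Put $U=\sum_{i>j}v_i\rho^{i-j-1}$. For $e:s\to t$ in $E_j$, put $w_e=[j=-1]r_e-v_j(s)$. By (3),
$$\beta U(s)-w_e-U(t)=\Delta_e/\rho^{j+1}\succeq0,$$
with equality on $\pi^\star$. So $U$ is the optimal value of the DMDP $(S,E_j,w)$ for all small $\rho$. Since $U$ has no pole, no cycle has positive weight, and the cycles of $\pi^\star$ have weight zero.

Query $(E_j,w)$ to obtain $p$. Call an edge inside a strongly connected component *flat* if $w_e=p(s)-p(t)$. Since every $\lambda\le0$, the cycles of weight zero are exactly the cycles of flat edges. Looping round such a cycle $C$, through states $z=s_0,s_1,\dots$, has value
$$\gamma p(z)-(1-\gamma)\sum_{l\ge1}\gamma^lp(s_l).$$
As $\gamma\to1$, this tends to $p(z)$ minus the mean of $p$ on $C$.

Now query the flat edges, giving $s\to t$ the weight $-p(s)$. For $z$ on a flat cycle, let $\mu(z)$ be the mean returned for its component. We claim that
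$$v_{j+1}(s)=\max\{w(P)+p(z)+\mu(z)\},\tag{6}$$
where $P$ ranges over walks in $E_j$ from $s$ to a state $z$ on a flat cycle, and $w(P)$ is the undiscounted weight.

Extending $P$ by flat edges does not change $w(P)+p(z)$. We can thus extend it to the best cycle in the flat component of $z$ and loop there. So each term of (6) is the limiting value of an infinite walk, and is at most $\lim_{\rho\to0}U(s)=v_{j+1}(s)$. The trajectory of $\pi^\star$ gives the reverse inequality.

Equation (6) is a longest path problem. Process the strongly connected components of $E_j$ in reverse topological order. Within each, use Dijkstra's algorithm with the nonnegative lengths $p(s)-p(t)-w_e$. Finally, $E_{j+1}$ consists of the edges of $E_j$ with $v_{j+1}(s)=w_e+v_{j+1}(t)$. ∎

Any policy in $E_j$ locates the next level to within one.

**Lemma 11.** *Let $\pi\subseteq E_j$ be a policy, and put*
$$j^\star=\min_{e\in E_j}\operatorname{ord}\Delta_e,\qquad h=\min_{e\in E_j}\operatorname{ord}\Delta^\pi_e .$$
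*If $h=\infty$, then $\pi$ is BO. Otherwise $|h-j^\star|\le1$. If moreover $h-2>j$, then $E_{h-2}=E_j$ and $v_{h-2}=v^\pi_{h-2}$.*

*Proof.* Both $\pi$ and $\pi^\star$ lie in $E_j$. Applying (2) in both directions shows that every entry of $V-V^\pi$ has order at least $\max(h,j^\star)-1$. The same then holds for every $\Delta_e-\Delta_e^\pi$. Hence $h\ge j^\star-1$ and $j^\star\ge h-1$, and all the claims follow. ∎

To find $h$, draw independent integers $\xi_e$ uniformly from $\{1,\dots,R\}$, where $R$ is a sufficiently large power of $n$. Put
$$F=\gamma\sum_{e\in E_j}\xi_e\Delta^\pi_e .$$
If $h=\infty$, then $F=0$. Otherwise the coefficient of $\rho^h$ in $F$ is a nonzero linear form in $\xi$, so $\operatorname{ord}F=h$ with probability at least $1-1/R$.

Two applications of Lemma 6(a) express $F$ as a fraction with denominator $\prod_C(1-\gamma^{|C|})$. Its order is the multiplicity of $\gamma=1$ in the numerator minus the number of cycles. One substitution reveals this multiplicity. This *order test* costs $\tilde O(m)$ operations.

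**Algorithm 2: Skip-Blackwell**

1. Set $j=-1$ and compute $E_{-1}$ and $v_{-1}$.
2. Choose any policy $\pi\subseteq E_j$ and find $h$ by the order test. If $h=\infty$, return $\pi$.
3. If $h-2>j$, set $j=h-2$, keep the edge set, and compute $v_j=v_j^\pi$ by Lemma 6(b).
4. Apply Lemma 10 three times, increasing $j$ by 3. Go to step 2.

**Theorem 12.** *With high probability, Skip-Blackwell returns a BO policy after at most $6|\Lambda|+1=O(\sqrt n)$ mean-cycle queries and $\tilde O(m\sqrt n)$ further operations.*

*Proof.* Suppose the order tests are correct. Lemmas 10 and 11 show that the algorithm maintains $E_j$ and $v_j$, and that its output is BO.

Consider an iteration that does not return, and let $j^\star$ be the least level above the current $j$. After step 3 we have $j^\star-3\le j<j^\star$. After step 4 we have $j^\star\le j\le j^\star+2$. Each such iteration thus passes a new level, so there are at most $|\Lambda|$ of them. Each uses six queries and $\tilde O(m)$ operations. Theorem 5(a) and a union bound over the tests complete the proof. ∎

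### 5.3 Integer Rewards

The weights in the queries grow with $j$, so we need queries whose cost is nearly linear in the length of the weights.

**Lemma 13.** *A mean-cycle query with $\tau$-bit integer weights can be answered in $\tilde O(m\tau)$ expected bit operations. On each component, the output has $O(\tau+\log n)$-bit entries and a common denominator at most $n$.*

*Proof.* See Appendix B. ∎

**Theorem 14.** *Suppose the rewards are integers of magnitude at most $W\ge1$, and let $b=\lceil\log_2(8mW)\rceil$. With high probability, Skip-Blackwell computes a BO policy in*
$$\tilde O\big(m\,((nb)^{2/3}+b\sqrt n\,)\big)$$
*bit operations. For $W=m^{O(1)}$ this is $\tilde O(mn^{2/3})$.*

*Proof.* Step 1 costs $\tilde O(mb)$. Consider an iteration with next level $j^\star$, and put $\tau=b+(j^\star+4)\lceil\log_2 n\rceil$. It handles only indices $j\le j^\star+2$. We show that it costs $\tilde O(m\tau)$, using fast integer arithmetic.

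*Step 2.* The numerator of $F$ has degree $O(n)$ and integer coefficients of $O(n+b)$ bits. The same is true after expanding it about $\gamma=1$. If it is nonzero, its lowest nonzero coefficient therefore has $O(n+b)$ prime factors. Perform the test modulo a random prime in $[Q,2Q]$, where $Q$ is a sufficiently large power of $nb$. With high probability the answer is unchanged. The cost is $\tilde O(mb)$.

*Step 3.* Clear powers of $q$ separately on each cycle of length $q$. Every convolution in Lemma 6(b) then has integer entries of $O(\tau)$ bits. Packing each convolution into an integer multiplication gives total cost $\tilde O(n\tau)$.

*Step 4.* Treat each weakly connected component of $(S,E_j)$ separately. Fix a state $s_0$ in it, and let $q$ be the length of the cycle that $\pi^\star$ reaches from $s_0$.

We claim that $q^{i+2}v_i$ is integral on the whole component for every $i\le j$. It is integral at $s_0$ by Lemma 1. Expression (3) for $\pi^\star$ and index $i$ vanishes on $E_j$, so by induction on $i$ the differences of $q^{i+2}v_i$ along edges are integers. This proves the claim.

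Multiplying the weights $w$ of Lemma 10 by their least common denominator therefore gives integers of $O(\tau)$ bits. Lemma 13 answers the first query. It also answers the second, once the denominator of $p$ is cleared on each strongly connected component. Every label in the longest path computation is an integer plus a bounded number of terms $\pm p(\cdot)$ and $\mu(\cdot)$, so it has $O(\tau)$ bits. The step costs $\tilde O(m\tau)$.

Different iterations have different $j^\star$. By Theorem 5, the values of $\tau$ sum to $\tilde O(b\sqrt n+(nb)^{2/3})$. Restarting slow queries turns their expected bounds into high-probability bounds at a logarithmic cost. ∎

## 6 Summary and Discussion

For DMDPs with real rewards, Blackwell optimality can be attained within logarithmic factors of the classical $O(mn)$ bounds for the average and discounted criteria. Only $O(\sqrt n)$ orders of the Laurent expansion eliminate any action. For polynomially bounded integer rewards, skipping the other orders brings even the bit complexity below $mn$.

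The proofs rely on deterministic transitions: ranks of tails cannot be averaged, and Lemma 4 counts components of a graph. We do not improve the bounds of [15] for stochastic MDPs. We also leave open whether a BO policy of a DMDP can be found in near-linear time. By Appendix A, this would require avoiding a separate pass over the whole graph for each level.

## References

1. A. Aho, K. Steiglitz and J. Ullman. Evaluating polynomials at fixed sets of points. *SIAM J. Comput.* 4, 1975.
2. X. Allamigeon, S. Gaubert, J. Grand-Clément and R. Katz. Sharper bounds on the thresholds for sensitive and Blackwell optimality. arXiv:2610.10295, 2026.
3. A. Bernstein, D. Nanongkai and C. Wulff-Nilsen. Negative-weight single-source shortest paths in near-linear time. *FOCS*, 2022.
4. D. Blackwell. Discrete dynamic programming. *Ann. Math. Statist.* 33, 1962.
5. P. Borwein, T. Erdélyi and G. Kós. Littlewood-type problems on [0,1]. *Proc. London Math. Soc.* 79, 1999.
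6. D. Cantor and E. Kaltofen. On fast multiplication of polynomials over arbitrary algebras. *Acta Inform.* 28, 1991.
7. M. Chaturvedi and R. McConnell. A note on finding minimum mean cycle. *Inform. Process. Lett.* 127, 2017.
8. E. Denardo. Computing a bias-optimal policy in a discrete-time Markov decision problem. *Oper. Res.* 18, 1970.
9. S. Gaubert, J. Grand-Clément and R. Katz. Thresholds for sensitive optimality and Blackwell optimality in stochastic games. arXiv:2506.18545, 2025.
10. J. Grand-Clément and M. Petrik. Reducing Blackwell and average optimality to discounted MDPs via the Blackwell discount factor. *NeurIPS*, 2023.
11. A. Hordijk, R. Dekker and L. Kallenberg. Sensitivity-analysis in discounted Markovian decision problems. *OR Spektrum* 7, 1985.
12. R. Karp. A characterization of the minimum cycle mean in a digraph. *Discrete Math.* 23, 1978.
13. R. Karp, R. Miller and A. Rosenberg. Rapid identification of repeated patterns in strings, trees and arrays. *STOC*, 1972.
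14. O. Madani, M. Thorup and U. Zwick. Discounted deterministic Markov decision processes and discounted all-pairs shortest paths. *ACM Trans. Algorithms* 6, 2010.
15. D. Mukherjee and S. Kalyanakrishnan. Efficient computation of Blackwell optimal policies using rational functions. arXiv preprint, August 2025.
16. D. Mukherjee and S. Kalyanakrishnan. Howard's policy iteration is subexponential for deterministic Markov decision problems with rewards of fixed bit-size and arbitrary discount factor. *ICAPS*, 2025.
17. J. Orlin and R. Ahuja. New scaling algorithms for the assignment and minimum mean cycle problems. *Math. Program.* 54, 1992.
18. M. O'Sullivan and A. Veinott. Polynomial-time computation of strong and n-present-value optimal policies in Markov decision chains. *Math. Oper. Res.* 42, 2017.
19. A. Veinott. Discrete dynamic programming with sensitive discount optimality criteria. *Ann. Math. Statist.* 40, 1969.

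## Appendix A. Levels: A Lower Bound

Take states $s$ and $z$, with a loop at $z$ and an edge $s\to z$, both of reward 0. For each $j=0,\dots,J$, add a path of $j+1$ edges from $s$ to $z$ through $j$ new states. Give its edges the rewards $(-1)^{i+1}\binom ji$, for $i=0,\dots,j$.

Path $j$ has value $-\gamma(1-\gamma)^j\prec0$. Hence $V(s)=0$, and the first edge of the path has slack $(1-\gamma)^j$, of order $j$. There are $n=2+J(J+1)/2$ states and $J+1=\sqrt{2n}-O(1)$ levels. Keeping only the path with $j=J$ gives a DMDP with a level equal to $n-2$.

## Appendix B. Mean Cycles with Long Weights

We prove Lemma 13 by bit scaling, in the spirit of [17], arranged so that each round handles only short numbers. We use the following result of [3]. For polynomially bounded integer lengths, a Las Vegas algorithm finds either a negative cycle or single-source distances in $\tilde O(m)$ expected time.

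Work in one strongly connected component. Put $c_e=w_{\max}-w_e$, where $w_{\max}$ is its largest weight. After increasing $\tau$ by one, we have $0\le c_e<2^\tau$. For $i=0,\dots,\tau$ we maintain an integer $\eta$ and an integer potential $p$. They define *residuals*
$$d_e=\lfloor c_e/2^{\tau-i}\rfloor-\eta+p(s)-p(t).$$
An edge is *retired* once its residual reaches $4n$, and is *live* until then. There are three invariants:

- All residuals are nonnegative.
- Retired edges have residual at least $4n$.
- Some simple cycle has mean residual less than 1. Its edges have residual less than $n$, so they are live.

They hold for $i=0$ with $\eta=0$ and $p=0$.

For the next round, let $d'_e$ be $2d_e$ plus the next bit of $c_e$. The minimum mean of $d'$ over live cycles lies in $[0,3)$. Two negative cycle tests find its integer part $\delta$. Let $\phi(t)$ be the least $(d'-\delta)$-length of a live walk ending at $t$, possibly empty. Then $-2n\le\phi\le0$.

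Replace $\eta$ by $2\eta+\delta$ and $p$ by $2p+\phi$. The new residual is $d'_e-\delta+\phi(s)-\phi(t)$. It is nonnegative on live edges, and at least $8n-2-2n\ge4n$ on retired edges. The choice of $\delta$ restores the third invariant.

After the last round, let $\theta\in[0,1)$ be the minimum mean residual of a live cycle. Its denominator is at most $n$, so binary search finds it with $O(\log n)$ tests. Define $\phi$ as before for the lengths $d-\theta$, so that $-n\le\phi\le0$. Then $d_e-\theta+\phi(s)-\phi(t)\ge0$ on all edges, live or retired, with equality round a cycle. Hence $\lambda=w_{\max}-\eta-\theta$ and the potential $p+\phi$ answer the query. Both have the denominator of $\theta$ and $O(\tau+\log n)$ bits.

The rounds use only live residuals, which have $O(\log n)$ bits, so each costs $\tilde O(m)$ expected bit operations. We store the increments $\delta$ and $\phi$ and assemble $\eta$ and $p$ once at the end, in $\tilde O(\tau)$ bit operations per entry. The total is $\tilde O(m\tau)$. ∎
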